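\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Iterative methods of any order for the principal matrix $p$th root,
and the size of their discrete flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Chiang used a discrete flow to compute the principal square root of a
nonsingular matrix with any q-order $r$. They obtained linear convergence in the
singular case and asked about $p$th roots. We treat all $p,r\ge2$ and every
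matrix without negative real eigenvalues whose zero eigenvalue, if present, is
semisimple. We give two fixed rational iterations that, in exact arithmetic,
never break down and compute the principal $p$th root with order $r$. In the
singular case the order is measured after multiplying the iterates by the given
matrix. The first iteration accelerates a flow on $\sum\varphi(q^e)$ matrices,
where $p=\prod q^e$ is the prime factorization. Among rational flows that are
defined at their limit this number is minimal, except that one fewer is not
excluded when $p>2$ and $p\equiv2\pmod4$. The second iteration carries three
matrices for every $p$ and costs $O(r+\log p)$ products and one inversion per
step. For $p\ge3$, no fixed rational recurrence in one variable with a
superattracting limit gives the principal root on the whole slit plane.
\end{abstract}

\section{Introduction}

We begin with some notation. The spectrum of a matrix $S$ is $\lambda(S)$, the
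open right half plane is $\C^+$, and $\Omega=\C\setminus(-\infty,0]$. Fractional
powers on $\Omega$ are principal, and $\varphi$ is Euler's function. We fix an
induced matrix norm. The norm of a tuple is the largest norm of its components.

Call $S\in\C^{n\times n}$ \emph{admissible} if it has no negative real
eigenvalues and its zero eigenvalue, if present, is semisimple. Equivalently,
\begin{equation}\label{eq:split}
S=R\diag(S_0,0)R^{-1},\qquad \lambda(S_0)\subset\Omega,
\end{equation}
where either block may be absent. Given an integer $p\ge2$, our problem is to
compute the principal root $S^{1/p}=R\diag(S_0^{1/p},0)R^{-1}$.

We do so by a \emph{rational iteration of size $d$}. This is a recurrence
$X_{k+1}=\Phi(X_k,S)$ on $d$-tuples of $n\times n$ matrices, together with a
formula for an approximation $Z_k$ in terms of $X_k$ and $S$. Here $\Phi$ is a
fixed finite sequence of arithmetic operations with scalar constants,
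independent of $k$ and $S$. We say that the iteration \emph{computes $S^{1/p}$
with q-order $r$} if no breakdown occurs, the tuples $SX_k$ tend to a limit $L$,
and for some $\mu>0$, depending on $S$, and all $k\geq1$,
\begin{equation}\label{eq:order}
\|SX_{k+1}-L\|\le\mu\|SX_k-L\|^r,\qquad \|Z_k-S^{1/p}\|\le\mu\|SX_k-L\|.
\end{equation}
For nonsingular $S$, the first inequality is the usual q-order $r$ of $\{X_k\}$.

Lin and Chiang~\cite{LC} studied an iteration for the stable subspace of a
pencil that has the \emph{flow property}
\begin{equation}\label{eq:flow}
X_{i+j}=F(X_i,X_j),\qquad i,j\ge1.
\end{equation}
This property lets one pass directly from $X_k$ to $X_{rk}$. For $p=2$ and
$\lambda(S)\subset\C^+$ they obtained an iteration of size one and q-order $r$
\cite[Theorem~4.2]{LC}. In the presence of a semisimple zero eigenvalue their
iteration converges linearly with factor $1/r$ \cite[Corollary~4.1]{LC}. They
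left the $p$th root as a question. Their later paper~\cite{LC2} applies flows to
Stein, Riccati and related equations.

The iterations known for the $p$th root are mainly of two kinds. Newton, Halley,
Pad\'e and minimax iterations \cite{I06,I08,LZ,KL,Gawlik} are cheap, but for
$p\ge3$ their convergence theorems cover only part of $\Omega$. For instance,
Halley's method converges on $\C^+$ \cite{I08}. A general matrix is therefore
handled in two stages, the first of which computes a square root. Guo~\cite{Guo}
showed how to improve the convergence of Newton's and Halley's methods for
singular matrices. The second kind, due to Bini, Higham and Meini~\cite{BHM},
uses the sign function of a block companion matrix or a Wiener--Hopf
factorization. These methods cover all of $\Omega$, but their size and their cost
per step grow at least linearly with $p$.

To describe our results, write $p=\prod q^e$ with distinct primes $q$, and put
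\[
\nu(p)=\sum\varphi(q^e),\qquad
\psi(p)=\begin{cases}\nu(p)-1,&p>2,\ p\equiv2\pmod4,\\
\nu(p),&\text{otherwise.}\end{cases}
\]
Thus $\nu(p)=p-1$ for prime $p$, while $\nu(60)=8$. We construct a flow of size
$\nu(p)$ whose acceleration computes $S^{1/p}$ with q-order $r$ for every
admissible $S$ (Theorem~\ref{thm:main}). This extends the theorem of Lin and
Chiang to every $p$ and removes the loss of order in the singular case. We then
prove that a rational flow for the $p$th root that is defined at its limit has
size at least $\psi(p)$, even if it only has to work for scalars in a short
interval (Theorem~\ref{thm:lower}).

Without the flow property this bound no longer holds. We give an iteration of
size three that computes $S^{1/p}$ with q-order $r$ for every admissible $S$, in
$O((r+\log p)n^3)$ flops per step (Theorem~\ref{thm:three}). To our knowledge it
is the first single iteration with both the logarithmic cost of the first kind of
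method and the full convergence region of the second. For nonsingular $S$ it has
a coupled form, on four matrices, that is stable at the limit
(Theorem~\ref{thm:stable}). For $p\ge3$, size one is impossible if the limit is
to be superattracting (Theorem~\ref{thm:one}). All convergence statements concern
exact arithmetic. We do not claim a smaller flop count than that of the two-stage
methods.

Section 2 introduces the flow, and section 3 shrinks and accelerates it. The
lower bounds are proved in section 4 and the iteration of size three is given in
section 5. Section 6 lists what remains open.

\section{The Root Flow and Its Basic Properties}

Fix an integer $q\ge2$. We identify a tuple $Y=(Y^{(1)},\dots,Y^{(q-1)})$ of
functions of $S$ with the polynomial $Y(t)=\sum_{j=0}^{q-1}Y^{(j)}t^j$, where
$Y^{(0)}=I$. Given two tuples, reduce $Y(t)\widetilde Y(t)$ by the rule $t^q=S$
to the form $\sum_{j=0}^{q-1}H_jt^j$, and define
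\begin{equation}\label{eq:circ}
Y\circ\widetilde Y=(H_1H_0^{-1},\dots,H_{q-1}H_0^{-1})
\end{equation}
whenever $H_0$ is nonsingular. This takes $O(q^2n^3)$ flops.

\begin{Algorithm}\label{alg:flow}
\emph{(Root flow)}
\begin{enumerate}
\item Set $Y_1=(I,\dots,I)$.
\item For $k=1,2,\dots$, set $Y_{k+1}=Y_k\circ Y_1$.
\end{enumerate}
\end{Algorithm}

\begin{Remark}\label{rem:two}
For $q=2$ the recurrence is $Y_{k+1}=(I+Y_k)(I+SY_k)^{-1}$, so $Y_k^{-1}$ is the
sequence $Q_k$ of~\cite{LC} with $\gamma=1$. For positive scalars,
Algorithm~\ref{alg:flow} is a normalized form of Khovanskii's linearly convergent
method; see~\cite{MS}.
\end{Remark}

To rule out breakdown, define polynomials $c_{k,j}$ by
\[
(1+t+\dots+t^{q-1})^k=\sum_{j=0}^{q-1}c_{k,j}(t^q)\,t^j .
\]
Their zeros are known to be negative \cite[Proposition~3.4]{Joch}. We include a
short proof of this fact.

\begin{Lemma}\label{lem:zeros}
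If $z\in\Omega\cup\{0\}$, $k\ge1$ and $0\le j<q$, then $c_{k,j}(z)\ne0$.
\end{Lemma}

\begin{proof}
Clearly $c_{k,j}(0)>0$. For $z\in\Omega$ we may assume, by conjugation, that
$\beta=\arg z\in[0,\pi)$. Extend the numbers $c_{k,j}=c_{k,j}(z)$ to all
$j\in\Z$ by $c_{k,j-q}=zc_{k,j}$. Then
\[
c_{k+1,j}=c_{k,j-q+1}+\dots+c_{k,j}.
\]
We show by induction on $k$ that the $c_{k,j}$ are nonzero and have real
arguments $\alpha_j$ with $\alpha_{j+1}\le\alpha_j$ and
$\alpha_{j-q}=\alpha_j+\beta$. For $k=1$ take
$\alpha_j=-\lfloor j/q\rfloor\beta$.

A sum of nonzero numbers with arguments in a closed interval of length less than
$\pi$ is nonzero and has its argument in that interval. Hence $c_{k+1,j}\neq0$,
and it has a unique argument $\alpha_j'\in[\alpha_j,\alpha_{j-q+1}]$. Uniqueness
gives $\alpha'_{j-q}=\alpha'_j+\beta$. Likewise $w=c_{k,j-q+2}+\dots+c_{k,j}$ has
an argument $\gamma\in[\alpha_j,\alpha_{j-q+2}]$. Since
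$c_{k+1,j}=c_{k,j-q+1}+w$ and $c_{k+1,j+1}=w+c_{k,j+1}$, we get
$\alpha'_{j+1}\le\gamma\le\alpha'_j$.
\end{proof}

\begin{Theorem}\label{thm:flow}
Suppose that $S$ has no negative real eigenvalues. Then
Algorithm~\ref{alg:flow} does not break down, every product $Y_i\circ Y_j$ is
defined, and $Y_{i+j}=Y_i\circ Y_j$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:zeros}, each $c_{k,0}(S)$ is nonsingular. Let $\widetilde Y_k$
have components $c_{k,l}(S)c_{k,0}(S)^{-1}$. In the product of $\widetilde Y_i$
and $\widetilde Y_j$ we have
\[
H_l=c_{i+j,l}(S)\,c_{i,0}(S)^{-1}c_{j,0}(S)^{-1}.
\]
Thus $H_0$ is nonsingular and
$\widetilde Y_i\circ\widetilde Y_j=\widetilde Y_{i+j}$. Since
$\widetilde Y_1=Y_1$, induction gives $\widetilde Y_k=Y_k$.
\end{proof}

We use lower case letters for the iterates when $S$ is a scalar $z$.

\begin{Lemma}\label{lem:scalar}
For $z\in\Omega$ put $\tau=z^{1/q}$ and
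$y_\infty=(\tau^{-1},\dots,\tau^{-(q-1)})$.
\begin{enumerate}
\item[\emph{(a)}] $y_k\to y_\infty$ locally uniformly on $\Omega$.
\item[\emph{(b)}] For $y$ near $y_\infty$, the product $y\circ\dots\circ y$ of
$r$ factors is defined, with any bracketing, and equals
$y_\infty+O(\|y-y_\infty\|^r)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\omega=e^{2\pi\ii/q}$. If $y(\tau)\ne0$, put
$\theta_l(y)=y(\omega^l\tau)/y(\tau)$ for $1\le l<q$. By~\eqref{eq:circ},
$\theta_l(y\circ\widetilde y)=\theta_l(y)\theta_l(\widetilde y)$. The identity
$\sum_{l=0}^{q-1}\omega^{-jl}y(\omega^l\tau)=q\,y^{(j)}\tau^j$, divided by its
case $j=0$, gives
\begin{equation}\label{eq:inv}
y^{(j)}=\tau^{-j}\,
\frac{1+\sum_{l\ge1}\omega^{-jl}\theta_l(y)}{1+\sum_{l\ge1}\theta_l(y)}.
\end{equation}
Since $|\arg\tau|<\pi/q$, we have $y_1(\tau)\ne0$ and
$\re\tau>\re(\omega^l\tau)$ for $1\le l<q$. Therefore
\[
\theta_l(y_k)=\Bigl(\frac{1-\tau}{1-\omega^l\tau}\Bigr)^k,\qquad
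\Bigl|\frac{1-\tau}{1-\omega^l\tau}\Bigr|<1,
\]
and (a) follows from~\eqref{eq:inv}.

Next, $y_\infty(\tau)=q$ and $\theta_l(y_\infty)=0$. The product
$y_\infty\circ y_\infty$ has $H_0=q$ and equals $y_\infty$. So the $r$-fold
product is defined near $y_\infty$, and the value of $\theta_l$ on it is
$\theta_l(y)^r=O(\|y-y_\infty\|^r)$. Now \eqref{eq:inv} gives (b).
\end{proof}

\section{Modified Root Flow}

We first reduce the matrix statement~\eqref{eq:order} to scalar ones.

\begin{Lemma}\label{lem:transfer}
Let $x_{k+1}=\Phi(x_k,z)$ be a rational iteration with a constant initial value,
and let $f(x,z)$ be a polynomial. Assume the following.
\begin{enumerate}
\item[\emph{(C1)}] No division by zero occurs for $z\in\Omega\cup\{0\}$.
\item[\emph{(C2)}] $x_k\to x_\infty$ locally uniformly on $\Omega$, and
$zf(x_\infty(z),z)=z^{1/p}$.
\item[\emph{(C3)}] For each $z\in\Omega$, $\Phi$ is defined at
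$(x_\infty(z),z)$, and $\Phi(x_\infty+u,z)=x_\infty+O(\|u\|^r)$ as $u\to0$.
\end{enumerate}
Then the matrix iteration, with $Z_k=Sf(X_k,S)$, computes $S^{1/p}$ with q-order
$r$ for every admissible $S$.
\end{Lemma}

\begin{proof}
By (C1), each matrix to be inverted is a rational function of $S$ without zeros
or poles on $\lambda(S)$. So there is no breakdown, and $X_k=x_k(S)$. On the zero
block of~\eqref{eq:split}, $SX_k$, $Z_k$ and $S^{1/p}$ all vanish. On the other
block, (C2) and Cauchy's formula show that $E_k=x_k(S_0)-x_\infty(S_0)$ tends to
zero. Hence $SX_k$ has a limit $L$, and $\|SX_k-L\|$ lies between two fixed
positive multiples of $\|E_k\|$. The second inequality in~\eqref{eq:order} holds
because $f$ is Lipschitz on bounded sets of matrices.

Take a compact neighborhood $\mathcal K\subset\Omega$ of $\lambda(S_0)$. By (C3)
and Cauchy's estimates there are $c,\eta>0$ such that, in multi-index notation,
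\[
\Phi(x_\infty(z)+u,z)-x_\infty(z)=\sum_{|\beta|\ge r}\Phi_\beta(z)u^\beta,
\qquad|\Phi_\beta(z)|\le c\eta^{-|\beta|},
\]
for $z\in\mathcal K$ and $\|u\|<\eta$, with $\Phi_\beta$ holomorphic. Cauchy's
formula gives $\|\Phi_\beta(S_0)\|\le c'\eta^{-|\beta|}$. For large $k$ we may
substitute $u=x_k(z)-x_\infty(z)$, and the series converges uniformly on
$\mathcal K$. Thus
\[
E_{k+1}=\sum_{|\beta|\ge r}\Phi_\beta(S_0)E_k^\beta=O(\|E_k\|^r).
\]
The finitely many remaining $k$ are covered by enlarging $\mu$, since $E_k=0$
implies $E_{k+1}=0$.
\end{proof}

Taking $q=p$ in section 2 gives a flow of size $p-1$. To make it smaller we treat
each prime power $q^e$ in $p$ separately. We take the $q$th root of a formal
$q^{e-1}$th root and then average over the conjugates. For $q=2$ this is close to
the use of the block companion matrix in~\cite{BHM}.

For each prime power $q^e$ in the factorization of $p$, put
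\[
h_q=q^{e-1},\qquad \kappa_q=\frac{\sin(\pi/q)}{h_q\sin(\pi/q^e)}.
\]
The integers $p/q^e$ have greatest common divisor $1$. We can therefore choose
positive integers $b_q$ for which $b=1/p+\sum_q b_q/q^e$ is an integer, and then
$b\geq1$.

\begin{Algorithm}\label{alg:mod}
\emph{(Modified root flow of order $r$)}
\begin{enumerate}
\item For each prime $q\mid p$, use $(q-1)$-tuples whose components are
polynomials of degree less than $h_q$ in a symbol $s$, with matrix coefficients,
reduced by $(-s)^{h_q}=-S$. Multiply such tuples by~\eqref{eq:circ}, with $s$ in
place of $S$.
\item Let $X$ consist of one such tuple for each $q$, and let $F$ denote the
product, taken separately for each $q$. Let all components of
$\widehat X_1=X_1$ be the constant polynomial $I$.
\item For $k=1,2,\dots$, compute the $F$-product $\widehat X_{k+1}$ of $r$ copies
of $\widehat X_k$ by binary powering.
\item Set $Z_k=S^b\prod_q(\kappa_q^{-1}W_{k,q})^{b_q}$, where $W_{k,q}$ is the
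coefficient of $s^0$ in the first component of the tuple of $\widehat X_k$
belonging to $q$.
\end{enumerate}
\end{Algorithm}

The size is $\sum_q(q-1)h_q=\nu(p)$, and a step uses at most $2\log_2r$
evaluations of $F$.

\begin{Theorem}\label{thm:main}
Let $p,r\ge2$ be integers and let $S$ be admissible. The sequence
$X_{k+1}=F(X_k,X_1)$ is well defined and satisfies~\eqref{eq:flow}, and
$\widehat X_k=X_{r^{k-1}}$. Algorithm~\ref{alg:mod} computes $S^{1/p}$ with
q-order $r$.
\end{Theorem}

\begin{proof}
Fix $q$, write $h=h_q$, and consider a scalar $z$. For $z\in\Omega$ the roots of
$(-s)^h=-z$ are
\[
s_l=z^{1/h}e^{\pi\ii(2l-h+1)/h},\qquad 0\le l<h.
\]
They are distinct and holomorphic in $z$. Their arguments
$(\arg z+\pi(2l-h+1))/h$ lie in $(-\pi,\pi)$, so $s_l\in\Omega$. For $z=0$ all
$s_l$ are zero.

Evaluation at $s_l$ is a ring homomorphism, and it turns the product in step 1
into the scalar product $\circ$ with parameter $s_l$. By Cramer's rule, inverting
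$H_0$ modulo $(-s)^h+z$ requires only a division by the determinant of
multiplication by $H_0$, which is $\prod_lH_0(s_l)$. By Theorem~\ref{thm:flow},
this determinant is nonzero in every product $F(x_i,x_j)$ when
$z\in\Omega\cup\{0\}$.

For $z\in\Omega$, evaluation at $s_0,\dots,s_{h-1}$ is an invertible linear change
of coordinates, holomorphic in $z$. It turns the iteration into $h$ independent
scalar root flows. Hence $x_{i+j}=F(x_i,x_j)$ as rational functions of $z$
without poles on $\Omega\cup\{0\}$. This proves the first assertion and (C1).
Lemma~\ref{lem:scalar} gives (C3) and the convergence in (C2).

The constant coefficient of a polynomial of degree less than $h$ is the mean of
its values at the $s_l$. Consequently
\[
w_{k,q}\to\frac1h\sum_{l=0}^{h-1}s_l^{-1/q}
=\frac{z^{-1/q^e}}h\sum_{l=0}^{h-1}e^{-\pi\ii(2l-h+1)/q^e}
=\kappa_qz^{-1/q^e}.
\]
So the output tends to $z^{b-\sum b_q/q^e}=z^{1/p}$. Since $b\ge1$, it has the
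form $zf(x,z)$ with $f$ a polynomial, and Lemma~\ref{lem:transfer} applies.
\end{proof}

For $p=2$ we may take $b=b_2=1$. Then $Z_k=S\widehat X_k$, and
Remark~\ref{rem:two} gives the following.

\begin{Corollary}
Let $S$ be admissible, possibly singular, and let $\widehat Q_k$ be the square
root iterates of order $r$ in~\cite{LC}, with $\gamma=1$. Then
$Z_k=S\widehat Q_k^{-1}$ tends to $S^{1/2}$, and
$\|Z_{k+1}-S^{1/2}\|\le\mu\|Z_k-S^{1/2}\|^r$ for some $\mu>0$.
\end{Corollary}

\section{Lower Bounds for the Size of an Iteration}

A matrix iteration must work for $n=1$, so it suffices to consider scalars. We
use the crystallographic restriction \cite{Hiller,KP}: for $p\ge2$, the group
$GL_d(\Z)$ has an element of order $p$ if and only if $d\ge\psi(p)$. The lattice
in the next proof is modeled on the character lattice of an algebraic torus.

\begin{Theorem}\label{thm:lower}
Let $x_k(z)$, $k\ge1$, and $F(x,y,z)$ be rational with values in $\C^d$, where
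$x,y\in\C^d$, and let $f(x,z)$ be a rational function. Suppose that for
uncountably many $z\in\Omega$,
\begin{enumerate}
\item[\emph{(a)}] $x_k(z)$ converges to a point $x_\infty\in\C^d$;
\item[\emph{(b)}] $F$ is defined at $(x_\infty,x_\infty,z)$, and
$x_{i+j}=F(x_i,x_j,z)$ for all large $i$ and $j$;
\item[\emph{(c)}] $f$ is defined at $(x_\infty,z)$, and $f(x_\infty,z)=z^{1/p}$.
\end{enumerate}
Then $d\ge\psi(p)$.
\end{Theorem}

\begin{proof}
Let $K_0\subset\C$ be a countable algebraically closed field containing the
coefficients of $F$, $f$ and all $x_k$. Fix one of the given $z$ outside $K_0$,
put $K=K_0(z)$, and drop $z$ from the notation. Since $z$ is transcendental over
$K_0$, the number $\xi=z^{1/p}$ has minimal polynomial $t^p-z$ over $K$.
Replacing $x_k$ by $x_{Nk}$ with $N$ large, and using continuity, we may assume
that $F(x_i,x_j)$ is defined and equals $x_{i+j}$ for all $1\le i,j\le\infty$.
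The argument has four steps.

\emph{Step 1: a dense set of points is attracted to $x_\infty$.}
Let $\mathcal I$ be the ideal of polynomials vanishing at every $x_k$, and let
$V\subset\C^d$ be its zero set. Then $x_\infty\in V$. Since $x_k\in K^d$ for
finite $k$, the ideal is generated by polynomials over $K$. Put
$T_j=F(\cdot,x_j)$ for $1\le j\le\infty$. The rational maps
\begin{equation}\label{eq:ident}
g\circ T_j\quad(g\in\mathcal I),\qquad T_1\circ T_j-T_{j+1},\qquad
T_\infty-x_\infty
\end{equation}
are defined and vanish at every $x_k$, $k\le\infty$; here $\circ$ denotes
composition. So their numerators lie in $\mathcal I$, and they vanish on $V$
wherever their denominators do not.

Only countably many denominators occur. None of them vanishes identically on an
irreducible component of $V$, because each component contains some $x_k$. By
Baire's theorem, the set $V^\circ$ of points of $V$ at which all of them are
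nonzero is dense in $V$ in the Euclidean topology. For $y\in V^\circ$, the
iterates of $T_1$ satisfy
\begin{equation}\label{eq:dense}
T_1^j(y)=F(y,x_j)\longrightarrow F(y,x_\infty)=x_\infty .
\end{equation}

\emph{Step 2: $x_\infty$ is the only attracting fixed point in $V$.}
For $y\in V$ let $\mathcal T_y$ be the common kernel of the derivatives $Dg(y)$,
$g\in\mathcal I$. If $T_1$ is defined at $y$ and fixes it, then $DT_1(y)$ maps
$\mathcal T_y$ into itself by~\eqref{eq:ident}. Call $y$ attracting if this
restriction has spectral radius less than one.

In that case choose a norm on $\C^d$ in which the restriction is a strict
contraction. Every limit of the unit vectors $(y'-y)/\|y'-y\|$, as $y'\to y$ in
$V$, lies in $\mathcal T_y$. So $\|T_1(y')-y\|\le c\|y'-y\|$, with $c<1$, for all
$y'\in V$ near $y$. Thus $y$ attracts a neighborhood of itself in $V$. This
neighborhood meets $V^\circ$, and \eqref{eq:dense} forces $y=x_\infty$.

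Let $J$ be the restriction of $DT_1(x_\infty)$ to
$\mathcal T=\mathcal T_{x_\infty}$. Differentiating~\eqref{eq:ident} at
$x_\infty$ along $\mathcal T$ gives
\begin{equation}\label{eq:J}
J^k=D_xF(x_\infty,x_k)|_{\mathcal T}\longrightarrow
D_xF(x_\infty,x_\infty)|_{\mathcal T}=0 .
\end{equation}
So $x_\infty$ is attracting. In particular it is an isolated fixed point of $T_1$
in $V$. As an isolated solution of polynomial equations over $K$, it has
coordinates algebraic over $K$.

\emph{Step 3: a lattice of rank at most $d$.}
Let $K'\subset\C$ be a finite Galois extension of $K$ containing the coordinates
of $x_\infty$ and the eigenvalues of $J$. Let $\Gamma$ be the multiplicative
group generated by all conjugates of the nonzero eigenvalues of $J$.

For each generator $\gamma$ there is a rational function $\chi$ over $K'$ with
$\chi(x_k)=\gamma^k$ for all finite $k$. Indeed, if $\gamma$ is an eigenvalue of
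$J$, take an eigenvector $v\in\mathcal T$ over $K'$ with some coordinate equal to
$1$. By~\eqref{eq:J}, the same coordinate of $D_xF(x_\infty,y)v$ is such a
function of $y$. For a conjugate of $\gamma$, conjugate the coefficients of
$\chi$.

Any $d+1$ rational functions of $d$ variables satisfy a nontrivial polynomial
relation. For generators $\gamma_0,\dots,\gamma_d$ this gives
\[
\sum_\beta c_\beta(\gamma_0^{\beta_0}\cdots\gamma_d^{\beta_d})^k=0,\qquad k\ge1,
\]
where the sum is finite and the $c_\beta$ are not all zero. By Vandermonde's
determinant, two of the monomials coincide. So any $d+1$ generators are
multiplicatively dependent, and $\Gamma$ modulo its torsion is a lattice
$\Lambda$ of rank at most $d$.

\emph{Step 4: an automorphism of order $p$.}
Since $\xi=f(x_\infty)\in K'$, there is $\sigma\in\operatorname{Gal}(K'/K)$ with
$\sigma(\xi)=e^{2\pi\ii/p}\xi$. Let $m$ be the order of its action on $\Lambda$,
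and put $\rho=\sigma^m$. For each nonzero eigenvalue $\gamma$ of $J$, the quotient
$\rho(\gamma)/\gamma$ is a root of unity, so $|\rho(\gamma)|<1$.

Now $V$ and $T_1$ are defined over $K$. Hence $\rho(x_\infty)$ is a fixed point of
$T_1$ in $V$, and the eigenvalues of $DT_1$ on $\mathcal T_{\rho(x_\infty)}$ are
the images under $\rho$ of those of $J$. This fixed point is attracting, so
$\rho(x_\infty)=x_\infty$ by Step 2. Therefore $\sigma^m(\xi)=\xi$. As
$e^{2\pi\ii/p}\in K$, this means that $p\mid m$. So $\sigma^{m/p}$ acts on
$\Lambda$ with order $p$, and the crystallographic restriction gives
$d\geq\psi(p)$.
\end{proof}

The flow of Theorem~\ref{thm:main} satisfies (a)--(c) for every $z\in\Omega$.

\begin{Corollary}\label{cor:least}
The least size of a flow satisfying the hypotheses of Theorem~\ref{thm:lower} is
$\nu(p)$ if $p=2$ or $p\not\equiv2\pmod4$. In particular it is $p-1$ for prime
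$p$. For the other $p$ it is $\nu(p)-1$ or $\nu(p)$.
\end{Corollary}

The next bound does not assume the flow property. It explains why the Newton,
Halley and Pad\'e iterations need preprocessing when $p\ge3$. It is in the spirit
of McMullen's obstruction to purely iterative root finding~\cite{McM}, but needs
only Montel's theorem.

\begin{Theorem}\label{thm:one}
Let $p\ge3$. There are no rational functions $x_1(z)$, $\Phi(x,z)$ and $f(x,z)$,
with $x\in\C$, such that the following holds for every $z\in\Omega$: the sequence
$x_{k+1}=\Phi(x_k,z)$ is defined and tends to a point $x_\infty\in\C$, both $\Phi$
and $f$ are defined at $(x_\infty,z)$, and
\[
\partial_x\Phi(x_\infty,z)=0,\qquad f(x_\infty,z)=z^{1/p}.
\]
\end{Theorem}

\begin{proof}
Suppose that such functions exist, and let $z_0\in\Omega$. By the implicit
function theorem, the fixed point $x_\infty(z_0)$ continues holomorphically to
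nearby $z$, and it attracts a disc independent of $z$. Some $x_k(z_0)$ lies in
this disc, and so does $x_k(z)$ for $z$ near $z_0$. Hence $x_\infty$ is
holomorphic on $\Omega$.

The equation $\Phi(x,z)=x$ is not an identity, so $x_\infty$ is algebraic over
$\C(z)$. Its degree is at least $p$, because $z^{1/p}\in\C(z,x_\infty)$. Apart
from finitely many $z$, each conjugate $\xi$ of $x_\infty$ is a point at which
$\Phi$ is defined, $\Phi(\xi,z)=\xi$ and $\partial_x\Phi(\xi,z)=0$.

Choose a small disc $\mathcal D$, centered on the negative axis, which avoids the
exceptional $z$ and on which the conjugates are holomorphic and take distinct
values. On each half of $\mathcal D\cap\Omega$, $x_\infty$ equals one conjugate.
Since $p\ge3$, there is a conjugate $\xi$ different from both. After shrinking
$\mathcal D$ we find $\delta>0$ such that
\[
|\Phi(x,z)-\xi(z)|\le\tfrac12|x-\xi(z)|\qquad
(z\in\mathcal D,\ |x-\xi(z)|<\delta).
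\]
As $x_k$ does not tend to $\xi$, we have $|x_k-\xi|\ge\delta$ on
$\mathcal D\cap\Omega$. The meromorphic functions $1/(x_k-\xi)$ are therefore
holomorphic and bounded by $1/\delta$ on all of $\mathcal D$. By Montel's theorem
a subsequence converges on $\mathcal D$. So $x_\infty$, and with it the principal
branch $z^{1/p}=f(x_\infty,z)$, extends meromorphically from
$\mathcal D\cap\Omega$ to $\mathcal D$. This is impossible, since that branch
jumps across the negative axis.
\end{proof}

\section{Computing the Matrix $p$th Root with Three Matrices}

We now give up the flow property. The idea is to run a Pad\'e iteration~\cite{LZ}
on a formal square root $s$ of $S$, keeping its numerator and denominator apart.
These turn out to be polynomials in $s$ without zeros in $\C^+$. As in the
Hermite--Biehler theorem, they are then larger at $\sqrt z$ than at $-\sqrt z$.
The iteration thus selects the principal square root by itself.

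Fix $m\ge1$, let $\alpha=1/p$, and put
\[
a_j=\binom{m+\alpha}{j}\binom{m-\alpha}{m-j}>0,\qquad
P(w)=\sum_{j=0}^ma_jw^j,\qquad P^*(w)=w^mP(1/w).
\]
We need two classical facts. First, $P/P^*$ is the diagonal Pad\'e approximant to
$w^\alpha$ at $1$:
\begin{equation}\label{eq:pade}
P(w)-w^\alpha P^*(w)=O((w-1)^{2m+1}).
\end{equation}
Indeed, the left side is a constant multiple of the divided difference of
$x\mapsto w^x$ at the $2m+2$ nodes $0,\dots,m,\alpha,\dots,\alpha+m$. Second, all
zeros of $P$ are negative. This is because
$(\frac{x+1}2)^mP(\frac{x-1}{x+1})$ is the Jacobi polynomial
$P_m^{(-\alpha,\alpha)}(x)$, which has $m$ simple zeros in $(-1,1)$
\cite[(4.3.2) and Theorem~3.3.1]{Szego}.

For polynomials $N,D,U,W$ in $s$, define
\begin{equation}\label{eq:step}
N^+=N\sum_{j=0}^ma_jW^jU^{m-j},\qquad D^+=D\sum_{j=0}^ma_{m-j}W^jU^{m-j}.
\end{equation}

\begin{Algorithm}\label{alg:three}
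\emph{(Three-matrix iteration for the $p$th root)}
\begin{enumerate}
\item Set $A_1=B_1=C_1=I$.
\item For $k=1,2,\dots$,
\begin{enumerate}
\item put $N=A_k+B_ks$, $D=I+C_ks$, $U=N^p$ and $W=sD^p$, reducing every product
by $s^2=S$;
\item compute $N^+=n_0+n_1s$ and $D^+=d_0+d_1s$ from~\eqref{eq:step}, with the
same reduction;
\item set $A_{k+1}=n_0d_0^{-1}$, $B_{k+1}=n_1d_0^{-1}$ and $C_{k+1}=d_1d_0^{-1}$.
\end{enumerate}
\item The approximation to $S^{1/p}$ is $Z_k=SB_k^2$.
\end{enumerate}
\end{Algorithm}

A product modulo $s^2=S$ takes five matrix multiplications. With binary powering,
one step therefore costs $O(m+\log p)$ multiplications and a single inversion.

The next lemma says that the diagonal Pad\'e iterations converge on $\C^+$. The
case $m=1$ corresponds to Iannazzo's theorem on Halley's method~\cite{I08}. A
derivative identity equivalent to the one in the proof appears in~\cite{KL}.

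\begin{Lemma}\label{lem:strip}
On the strip $\Sigma=\{\zeta:|\im\zeta|<\pi/2\}$ let
\[
g(\zeta)=\zeta-p\log\frac{P(e^\zeta)}{P^*(e^\zeta)},
\]
with the branch that is real on the real axis. Then $g(\zeta)=O(\zeta^{2m+1})$ at
$0$, $g(\Sigma)\subset\Sigma$, and the iterates of $g$ tend to $0$ locally
uniformly on $\Sigma$.
\end{Lemma}

\begin{proof}
The first assertion is~\eqref{eq:pade}. Put $w=e^\zeta$. The function
\[
g'(\zeta)PP^*=PP^*-pw\bigl(P'P^*-P(P^*)'\bigr)
\]
is a polynomial in $w$ of degree at most $2m$ that vanishes to order $2m$ at
$w=1$. Its value at $w=0$ shows that it equals $P(0)P^*(0)(1-w)^{2m}$. If
$-t_1,\dots,-t_m$ are the zeros of $P$, it follows that
\[
g'(\zeta)=\prod_{j=1}^m\frac{(1-w)^2}{(1+w/t_j)(1+t_jw)}
=\prod_{j=1}^m\frac{v-2}{v+t_j+1/t_j},\qquad v=w+\frac1w .
\]
On $\Sigma$ we have $\re v>0$, and $t_j+1/t_j\ge2$. So $|g'|<1$ on $\Sigma$.

Since $g(0)=0$ and $g$ is real on the real axis, integration along segments gives
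$|g(\zeta)|\le|\zeta|$ and $|\im g(\zeta)|\le|\im\zeta|$. Thus $g$ maps each
compact convex set $\{|\zeta|\le c,\ |\im\zeta|\le\eta\}$, $\eta<\pi/2$, into
itself and is a strict contraction there.
\end{proof}

\begin{Theorem}\label{thm:three}
Let $p\ge2$ and $m\ge1$. For every admissible $S$, Algorithm~\ref{alg:three}
computes $S^{1/p}$ with q-order $2m+1$. In particular, $m=\lfloor r/2\rfloor$
gives q-order $r$.
\end{Theorem}

\begin{proof}
Define real polynomials $N_k(s)$ and $D_k(s)$ by $N_1=D_1=1+s$ and
by~\eqref{eq:step} with $U=N_k^p$ and $W=sD_k^p$, without any reduction or
normalization. Their constant terms are positive. Since~\eqref{eq:step} is
homogeneous of degree $pm+1$ in $(N,D)$, both are divisible by $(1+s)^{\ell_k}$,
where $\ell_k=(pm+1)^{k-1}$.

Let $s\in\C^+$, $\zeta_1=\log s$ and $\zeta_{k+1}=g(\zeta_k)$. We claim that
\begin{equation}\label{eq:ratio}
N_k(s)\ne0,\qquad D_k(s)\ne0,\qquad
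\frac{N_k(s)}{D_k(s)}=s^{1/p}e^{-\zeta_k/p}.
\end{equation}
This is clear for $k=1$. If it holds for $k$, then $W/U=e^{\zeta_k}\in\C^+$ by
Lemma~\ref{lem:strip}. Hence $N_{k+1}=N_kU^mP(e^{\zeta_k})$ and
$D_{k+1}=D_kU^mP^*(e^{\zeta_k})$ are nonzero. Their ratio is as claimed, because
$P(e^{\zeta_k})/P^*(e^{\zeta_k})=e^{(\zeta_k-\zeta_{k+1})/p}$.

A real polynomial $H$ without zeros in $\C^+$ satisfies
$|H(-s)|=|H(-\bar s)|\le|H(s)|$ on $\C^+$, since each zero is at least as close to
$-\bar s$ as to $s$. Applying this to $N_k/(1+s)^{\ell_k}$ and
$D_k/(1+s)^{\ell_k}$ gives
\begin{equation}\label{eq:HB}
\max\Bigl\{\Bigl|\frac{N_k(-s)}{N_k(s)}\Bigr|,
\Bigl|\frac{D_k(-s)}{D_k(s)}\Bigr|\Bigr\}
\le\Bigl|\frac{1-s}{1+s}\Bigr|^{\ell_k}<1,\qquad s\in\C^+ .
\end{equation}

We now check the conditions of Lemma~\ref{lem:transfer}. Put $\sigma=\sqrt z$. The
constant coefficient of $D_k$ modulo $s^2-z$ is
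$\delta_k=\frac12(D_k(\sigma)+D_k(-\sigma))$. It is nonzero for $z\in\Omega$
by~\eqref{eq:HB}, and it is positive for $z=0$. By homogeneity and induction, the
pair $(N,D)$ in step 2(a) is $(N_k,D_k)/\delta_k$ modulo $s^2-z$, and
$d_0=\delta_{k+1}/\delta_k^{pm+1}\ne0$. This is (C1).

For $z\in\Omega$ it follows that the scalar iterates satisfy
\begin{equation}\label{eq:ABC}
(A_k,\sigma B_k,\sigma C_k)=
\frac{\bigl(N_k(\sigma)+N_k(-\sigma),\ N_k(\sigma)-N_k(-\sigma),\
D_k(\sigma)-D_k(-\sigma)\bigr)}{D_k(\sigma)+D_k(-\sigma)}.
\end{equation}
By \eqref{eq:ratio}, \eqref{eq:HB} and Lemma~\ref{lem:strip}, this tends to
$(\sigma^{1/p},\sigma^{1/p},1)$ locally uniformly on $\Omega$. In particular
$zB_k^2\to\sigma^{2/p}=z^{1/p}$, which is (C2).

At the limit, $N(\sigma)=2\sigma^{1/p}$, $D(\sigma)=2$ and
$N(-\sigma)=D(-\sigma)=0$. Perturb $(A,B,C)$ by $u$. By homogeneity,
$N^+(-\sigma)$ and $D^+(-\sigma)$ are $O(\|u\|^{pm+1})$. The value $D^+(\sigma)$
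stays near $2(2^p\sigma)^mP^*(1)\ne0$, so $d_0\ne0$. Writing
$N(\sigma)/D(\sigma)=\sigma^{1/p}e^{-\zeta/p}$ with $\zeta=O(\|u\|)$, we get
\[
\frac{N^+(\sigma)}{D^+(\sigma)}=\sigma^{1/p}e^{-g(\zeta)/p}
=\sigma^{1/p}+O(\|u\|^{2m+1}).
\]
Formula~\eqref{eq:ABC} also expresses the new triple through $N^+$ and $D^+$.
Since $pm+1\ge2m+1$, it gives (C3) with $r=2m+1$.
\end{proof}

Like the simplified Newton iteration, Algorithm~\ref{alg:three} relies on
commutativity with $S$, which rounding destroys. The usual remedy is a coupled
form in which $S$ enters only through the initial values \cite{I06,Higham}. Let
$\lambda(S)\subset\Omega$. By \eqref{eq:HB} and \eqref{eq:ABC}, $A_k$ and $C_k$
are nonsingular, so we may put
\[
M=SC^2,\qquad E=BA^{-1}C^{-1},\qquad G=A^{-p}C^{-1},\qquad v=Cs.
\]
Then $v^2=M$, $A+Bs=A(I+Ev)$ and $s=A^pGv$. Compute $N^+=n_0+n_1v$ and
$D^+=d_0+d_1v$ from~\eqref{eq:step}, now with
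\[
N=I+Ev,\qquad D=I+v,\qquad U=N^p,\qquad W=GvD^p,\qquad v^2=M.
\]
By homogeneity, Algorithm~\ref{alg:three} becomes
\begin{equation}\label{eq:coupled}
\begin{aligned}
A^+&=A\,n_0d_0^{-1},& M^+&=M(d_1d_0^{-1})^2,\\
E^+&=n_1n_0^{-1}d_0d_1^{-1},\qquad& G^+&=G(d_0n_0^{-1})^pd_0d_1^{-1},
\end{aligned}
\end{equation}
with $A_1=E_1=G_1=I$ and $M_1=S$. The iterates tend to $(S^{1/(2p)},I,I,I)$, so
$A_k^2\to S^{1/p}$. Recall that an iteration is called stable at a fixed point if
its Fr\'echet derivative there has bounded powers
\cite[Definition~4.17]{Higham}.

\begin{Theorem}\label{thm:stable}
Regard~\eqref{eq:coupled} as a map on quadruples $(A,M,E,G)$ of matrices that
need not commute, with any fixed order of the factors in $n_0,n_1,d_0,d_1$. Its
Fr\'echet derivative at $(A,I,I,I)$ is
\[
(\dot A,\dot M,\dot E,\dot G)\longmapsto
\Bigl(\dot A+\frac1{2p}A(\dot M+2\dot G),\,0,\,0,\,0\Bigr).
\]
This map is idempotent. Hence, for $\lambda(S)\subset\Omega$, the coupled
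iteration is stable at its limit.
\end{Theorem}

\begin{proof}
The expressions $M^+$, $E^+$, $G^+$ and $n_0d_0^{-1}$ depend only on $(M,E,G)$. At
$(I,I,I)$ all their subexpressions are scalar matrices. Their first order terms
therefore have the same coefficients as in the case $n=1$.

For $n=1$ and $z=1$, the map $(A,B,C)\mapsto(M,E,G)$ is a local change of
coordinates at $(1,1,1)$, with $A=(GM^{1/2})^{-1/p}$. By (C3), a perturbation $u$
of this point is mapped to $(1,1,1)+O(\|u\|^3)$. So $(M^+,E^+,G^+)$ has zero
derivative, and
\[
n_0/d_0=A^+/A=(GM^{1/2})^{1/p}+O(\|u\|^3).
\]
Differentiation gives the stated formula, which is visibly idempotent.
\end{proof}

\begin{Remark}
To first order, relative errors of size $\epsilon$ at the limit
of~\eqref{eq:coupled} change $A$ by a relative amount of at most
$(1+\frac3{2p})\epsilon$, whatever $m$ and the condition number of $S$ may be.
This is a local statement and not a rounding error analysis of the whole run. We
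make no stability claim for singular $S$, where the iterates of
Algorithms~\ref{alg:mod} and~\ref{alg:three} may be unbounded on the null space.
\end{Remark}

\section{Concluding remarks}

Acceleration by a discrete flow extends from the square root to every principal
$p$th root. In exact arithmetic it has no breakdown and keeps the order $r$, in
the sense of~\eqref{eq:order}, for all admissible matrices, singular or not. It
requires at least $\psi(p)$ matrices if the flow is defined at its limit, and
$\nu(p)$ suffice. An iteration that is not required to come from a flow achieves
the same with three matrices and a cost logarithmic in $p$.

Two gaps of one remain. For $p>2$ with $p\equiv2\pmod4$,
Corollary~\ref{cor:least} does not decide between $\nu(p)-1$ and $\nu(p)$. For
$p\ge3$, the least size of an iteration satisfying (C1)--(C3) with $r\ge2$ is two
or three, by Theorems~\ref{thm:one} and~\ref{thm:three}. It is two for $p=3$ and
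$p=4$, since $\nu(3)=\nu(4)=2$. We have not determined it for general $p$.

\end{document}
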